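# Finite Controllability Is Decidable for Pieceful Single-Head Binary Rulesets

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of existential rules is *finitely controllable* (fc) if discarding its infinite models never changes which Boolean conjunctive queries are entailed. Ostropolski-Nalewaja and Thomazo recently found three rules over a binary signature that are pieceful, hence of bounded treewidth, but not fc. We ask whether such rulesets can fail to be fc in any other way.

We study *narrow* rulesets, in which every non-Datalog rule has at most one frontier variable. They include all single-head rulesets over binary signatures. We prove that a narrow pieceful ruleset is fc if and only if it has no *zipper*, a pattern abstracted from the known counterexample, and that this condition is decidable. For the larger class of narrow gbts rulesets, the condition is still sufficient. It follows that these are fc whenever their atomic queries can be rewritten into monadic second-order logic.

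## 1 Introduction

This paper locates the border of *finite controllability* inside a class of *existential rules* whose chase is tree-like.

### Existential Rules in the Finite

A database $\mathcal D$ and a ruleset $\mathcal R$ entail a conjunctive query if it holds in all their models. Reasoning tools based on the chase compute this relation, although the intended models are often finite. For an fc ruleset the mismatch is harmless: every query that is not entailed has a finite countermodel.

### Classes of Existential Rules

*Bounded treewidth sets* (bts) have tree-like universal models, and therefore decidable query entailment (Baget et al. 2011a). They contain the *greedy* sets (gbts; Baget et al. 2011b), which contain the *pieceful* sets (Buron, Mugnier, and Thomazo 2021). All Datalog rulesets and all frontier-guarded rulesets are pieceful.

### Existential Rules and Finite Controllability

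**Positive Results.** Finite controllability holds for inclusion dependencies (Rosati 2011), guarded and frontier-guarded rules (Bárány, Gottlob, and Otto 2014; Bárány, ten Cate, and Segoufin 2015), and sticky rules (Gogacz and Marcinkowski 2017). It also holds for first-order rewritable (fus) single-head rulesets over binary signatures (Gogacz and Marcinkowski 2013).

**The Counterexample.** Ostropolski-Nalewaja and Thomazo (2026) showed that the following pieceful ruleset $\mathcal R_1$ is not fc:

$$
\begin{aligned}
\mathsf E(x,y)&\to\exists z\ \mathsf E(y,z)\\
\mathsf E(x,y)&\to\mathsf{Same}(y,y)\\
\mathsf{Same}(y,y')\wedge \mathsf E(x,y)\wedge \mathsf E(x',y')&\to\mathsf{Same}(x,x').
\end{aligned}
$$

In a finite model the $\mathsf E$-path runs into itself. The last rule then moves backwards from the meeting point, joining two strands like a zipper, until it reaches the start of the path.

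**Recognising FC.** The closest exact results concern functional dependencies. There, the gap between finite and unrestricted reasoning is described by reversing cycles of constraints (Cosmadakis, Kanellakis, and Vardi 1990; Ibáñez-García, Lutz, and Schneider 2014; Amarilli and Benedikt 2020). These results rely on explicit equality or counting, and do not allow arbitrary Datalog rules. In general, semantic properties of rulesets can be undecidable even in classes with decidable entailment (Larroque and Manière 2026).

*Is $\mathcal R_1$ essentially the only counterexample of its kind, and can an algorithm find it inside a given ruleset?*

### Our Contribution

We answer both questions positively for pieceful rulesets that are *narrow*: their non-Datalog rules have at most one frontier variable. Datalog rules may be of any shape and arity. Such a ruleset fails to be fc exactly when it has a zipper, and this is decidable (Theorem 3). For narrow gbts rulesets we prove one direction: a failure of fc yields a zipper, and with it a query that no formula of monadic second-order logic (MSO) can express (Theorem 4).

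We borrow the critical database from Marnette (2009), and the idea of quotienting a coloured chase from Gogacz and Marcinkowski (2013). Their proof uses first-order rewritings to control the Datalog rules. We have no rewritings, so we let each element store information about its ancestors. This device is related to the truncated terms of Rosati (2011) and to the valuations of Hodkinson and Otto (2003).

## 2 Preliminaries

**Atoms, instances and queries.** We follow the conventions of Ostropolski-Nalewaja and Thomazo (2026). Instances are sets of atoms over constants and nulls. Databases are finite and contain only constants. Predicates have positive arity, rulesets are finite, and neither rules nor Boolean conjunctive queries (CQs) contain constants. A *match* is a homomorphism from a rule body, a query, or another set of atoms over variables.

A ruleset $\mathcal R$ is fc if, whenever $\mathcal D,\mathcal R\not\models q$ for a database $\mathcal D$ and a CQ $q$, some finite model of $\mathcal D$ and $\mathcal R$ falsifies $q$. Both $\mathcal D$ and $q$ may use predicates absent from $\mathcal R$.

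### 2.1 Existential Rules

The *frontier* $\mathsf{fr}(\rho)$ of a rule consists of the variables common to its body and head. A rule is *generating* if it has an existential variable, and *Datalog* otherwise. We write $\mathsf{cl}(I)$ for the closure of $I$ under the Datalog rules of $\mathcal R$.

**Derivations.** A derivation starts from $H_0=\mathcal D$. Step $i$ picks a rule $\rho_i$ and a match $g_i$ of its body, and adds the image $H_i$ of its head, with fresh nulls for the existential variables. As in the paper cited above, a match may be used even if it is already satisfied, and may be used repeatedly.

**Definition 1.** A ruleset is *gbts* if, in every derivation from every database, each step $i$ has some $j<i$ with $g_i(\mathsf{fr}(\rho_i))\subseteq\mathsf{adom}(\mathcal D)\cup\mathsf{adom}(H_j)$. It is *pieceful* if $j$ can always be chosen with $g_i(\mathsf{fr}(\rho_i))\subseteq\mathsf{adom}(H_j)$.

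**Definition 2.** A ruleset is *narrow* if each generating rule $\rho$ has at most one frontier variable. We then fix a body variable $y_\rho$ with $\mathsf{fr}(\rho)\subseteq\{y_\rho\}$.

Every single-head ruleset over a binary signature is narrow.

### 2.2 The Chase as a Forest

Let $\mathcal R$ be narrow. We rename its existential variables apart and treat them as the letters of an alphabet $F$. The *Skolem chase* $U$ of $\mathcal D$ applies the Datalog rules exhaustively. It applies a generating rule $\rho$ once for each term $t$ to which some match sends $y_\rho$, and names the witness for $f\in F$ by $tf$. It is the union of a derivation, and a universal model.

The terms of $U$ form a forest of bounded degree, rooted at the constants, in which $t$ is the parent of $tf$. All distances refer to this forest. We write $|t|$ for the depth of $t$, and $s\preceq t$ if $s$ is an ancestor of $t$, possibly $t$ itself. The *bag* of $(\rho,t)$ consists of its *top* $t$ and the nulls $tf$ with $f$ existential in $\rho$.

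Given a match, link two variables if they occur in a common atom and are both sent to nulls. The *components* of the match are the connected components of this graph on the variables sent to nulls. We let $d\ge2$ be twice the largest number of variables in a rule body.

The *critical database* $\mathcal D^*$ consists of all atoms over the predicates of $\mathcal R$ and a single constant $\varepsilon$. The terms of its Skolem chase are words over $F$.

## 3 The Criterion

**Theorem 3.** *A narrow pieceful ruleset is fc if and only if it has no zipper. There is an algorithm that, given a narrow pieceful ruleset, decides whether it is fc.*

**Theorem 4.** *Let $\mathcal R$ be a narrow gbts ruleset that is not fc. Then there are a fact $\alpha$ and databases $\mathcal A_n,\mathcal B_n$ $(n\in\mathbb N)$ such that any $\mathcal A_i$ and $\mathcal B_j$ share exactly the same two constants, and*

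$$\mathcal A_i\cup\mathcal B_j,\mathcal R\models\alpha\iff i=j.$$

*Consequently, a narrow gbts ruleset is fc if, for each of its predicates $P$, one MSO formula defines the entailed $P$-facts in every database.*

From now on, $\mathcal R$ is narrow and gbts.

Let $z$ be a null of $U$. For $I\subseteq U$, let $I'$ be the copy of $I$ in which each null $t\ne z$ is replaced by a fresh *primed* null $t'$. Priming has no effect on $z$ and on constants. Define

$$W_z=\mathsf{cl}(U\cup U').$$

Erasing primes is a homomorphism $W_z\to U$, and a primed null inherits its position in the forest from its original. An atom is *mixed* if it contains a primed null and an unprimed null other than $z$. Every unmixed atom of $W_z$ lies in $U\cup U'$.

**Definition 5.** $\mathcal R$ *has a zipper* if, for every $h$, the Skolem chase of $\mathcal D^*$ has a null $z$ such that some mixed atom of $W_z$ contains a null at distance more than $h$ from $z$.

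For $\mathcal R_1$, the instance $W_z$ contains $\mathsf{Same}(t,t')$ for every null $t$ above $z$. So $\mathcal R_1$ has a zipper.

Propagation over long distances is not enough. Let $\mathcal R_2$ consist of the following rules, for $i=0,1$:

$$
\begin{aligned}
\mathsf N(x)&\to\exists y\ \mathsf E_i(x,y)\\
\mathsf E_i(x,y)&\to\mathsf N(y)\wedge\mathsf{Same}(y,y)\\
\textstyle\bigwedge_{j=0,1}\big(\mathsf{Same}(y_j,y_j')\wedge\mathsf E_j(x,y_j)\wedge\mathsf E_j(x',y_j')\big)&\to\mathsf{Same}(x,x').
\end{aligned}
$$

In a derivation, each null has exactly one incoming edge and no constant gains one. By induction, $\mathsf{Same}$ relates a null only to itself, so $\mathcal R_2$ is pieceful. The first mixed atom of $W_z$ would be some $\mathsf{Same}(t,t')$ or its converse, and deriving it would require both children of $t$ to be $z$. Hence there are no mixed atoms, and $\mathcal R_2$ is fc by Theorem 3. Yet $\mathcal R_2$ simulates the last rule of $\mathcal R_1$ on databases with $\mathsf E_0=\mathsf E_1$, and it is neither fus nor weakly frontier-guarded.

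We now collect the basic properties of $U$ and $W_z$.

**Lemma 6.**

- **(B1)** *The nulls of each atom of $U$ lie in one bag. Thus they are within distance $2$ of each other, and their depths differ by at most $1$. If $\mathcal R$ is pieceful, an atom with a null of depth at least $2$ contains no constant.*
- **(B2)** *For each match of a Datalog rule in $U$ and each head atom, the variables of this atom that are sent to nulls lie in one component. The image of a component has diameter at most $d$.*

*Proof.* List every generating rule twice, with letters $\hat f$ in the second copy, and let $\hat U\supseteq U$ be the resulting Skolem chase. It is the union of a derivation with $\mathcal R$.

By induction on $i$, the nulls of $H_i$ lie in one bag. For generating steps this follows from narrowness, and for Datalog steps from Definition 1. If $\mathcal R$ is pieceful, the same induction puts all terms of $H_i$ in one bag or in $\mathsf{adom}(\mathcal D)$. This proves (B1), even for $\hat U$.

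Let $N$ be a set of pairs $(\rho,t)$. Define $\varphi_N$ as the identity on constants and, for $f$ existential in $\rho$, by

$$\varphi_N(tf)=\begin{cases}\varphi_N(t)f&\text{if }(\rho,t)\in N,\\ \varphi_N(t)\hat f&\text{otherwise.}\end{cases}$$

By induction on the derivation of $U$, this is a homomorphism $U\to\hat U$.

Suppose a head atom meets two components of a match $g$. Using $\varphi_\emptyset\circ g$ on one component and $g$ elsewhere gives a match in $\hat U$. The resulting head atom contains a null with only hatted letters and a null with no hatted letter. No bag contains both, a contradiction. The bound on the diameter follows from (B1). ∎

**Lemma 7.** *Let $\alpha$ be a mixed atom of $W_z$.*

- **(M1)** *In any match producing $\alpha$, the component of $\alpha$ has a variable sent to $z$, or meets a body atom whose image is mixed. Hence all nulls of $\alpha$ lie in the tree of $z$.*
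- **(M2)** *Every primed null of $\alpha$ lies at most two levels below some $x\preceq z$.*

*Proof.* If (M1) failed, linked variables of the component would be sent to the same copy of $U$, and $\alpha$ would be unmixed. The last claim of (M1) follows by induction on the derivation of $\alpha$.

For (M2), let $N$ consist of the pairs $(\rho,x)$ such that $xf\preceq z$ for some $f$ existential in $\rho$. Then $\varphi_N(z)=z$. So the identity on $U$, together with $t'\mapsto\varphi_N(t)$, is a homomorphism $W_z\to\hat U$.

Let $t'$ occur in $\alpha$. Then $\varphi_N(t)$ shares a bag with a null without hats, so only its last letter can be hatted. If $t=xf_1f_2$, the letter $f_1$ stays unhatted, which means that $x\preceq z$. If $|t|=1$, take the root for $x$. ∎

**Corollary 8.** *If $\mathcal R$ has no zipper, there is $h\ge2$ such that, for every database and every null $z$ of its Skolem chase, all nulls of mixed atoms of $W_z$ are within distance $h$ of $z$.*

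*Proof.* Replacing every constant by $\varepsilon$ maps $U$, restricted to the predicates of $\mathcal R$, homomorphically to the chase of $\mathcal D^*$. This map extends to the doubled instances. It is an isometry on the tree of $z$, which by (M1) contains all nulls of mixed atoms. ∎

## 4 Why Rulesets Without Zippers Are FC

Assume that $\mathcal R$ has no zipper, and take $h$ from Corollary 8. Fix $\mathcal D$ and $q$ with $\mathcal D,\mathcal R\not\models q$, so that $U\not\models q$. Let $p$ bound the number of variables in $q$ and in each rule body, and put $k=2p+h+4$.

We will accept every atom that looks like an atom of $U$ up to radius $k$. The difficulty is that applying a rule to such atoms preserves the resemblance only up to a smaller radius. Each term will therefore carry records from which the lost information can be recovered.

**Colours.** Colour the terms of $U$ with finitely many colours so that distinct terms within distance $2k$ have different colours, and each term of depth at most $h+2$ has a colour of its own. This is possible because the degree is bounded.

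Let $\gamma$ be a colour. A bit vector $b$ is *$\gamma$-admissible* for $P(\bar t)\in U$ if one of the following holds:

- $b$ is constant on the positions holding nulls;
- for some null $z$ of colour $\gamma$, priming the $t_i$ with $b_i=1$ gives an atom of $W_z$.

If only the second condition holds, the atom of $W_z$ is mixed or contains $z$. In that case,

$$\text{all nulls of }P(\bar t)\text{ are within distance }h\text{ of }z.\tag{$*$}$$

**Lemma 9.** *Let $g$ be a match of a Datalog rule in $U$, and let $b$ assign a bit to each variable. If the bits of each body atom are $\gamma$-admissible for its image, the same holds for each head atom.*

*Proof.* Take a head atom whose image contains a null, and let $X$ be its component, given by (B2). If $b$ is constant on $X$, we are done.

Otherwise, some body atoms meeting $X$ have non-constant bits on $X$, and each of them has a witness of colour $\gamma$. By $(*)$, these witnesses are within distance $2h+2p\le2k$ of each other, so they are a single null $z$. Prime $g(x)$ for those $x\in X$ with $b(x)=1$. This sends each of these atoms into $W_z$, and every other body atom into $U\cup U'$. Hence the head atom is sent into $W_z$. ∎

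**Views.** Expand $U$ with the following relations:

- the parent relation and the colours;
- for each generating rule $\rho$, the set of terms at which $\rho$ is applied;
- for each $P$, $\gamma$ and $b$, the set of tuples $\bar t$ such that $P(\bar t)\in U$ and $b$ is $\gamma$-admissible for it.

The *$j$-view* of $t$ is the isomorphism type, with $t$ distinguished, of the substructure induced by the constants and the terms within distance $j$ of $t$. Isomorphisms of views preserve colours, so they fix the constants. An isomorphism of $j$-views sends a term at distance $i\le j$ from the centre to a term at the same distance with the same $(j-i)$-view. Write $\lambda(t)$ for the $k$-view of $t$. It takes finitely many values.

**Records.** The *table* of a null $z$ is

$$\mathsf{tab}(z)=\{\lambda(s)\mid s\text{ is within distance }h+2\text{ of }z\}.$$

It contains at most one view for each colour of the centre. The *$\gamma$-record* $\mathsf{rec}_\gamma(t)$ is the table of the deepest null $z\preceq t$ of colour $\gamma$, or $\bot$ if there is none. A *$\gamma$-pattern* of a tuple $\bar t$ is a vector $(\theta(\mathsf{rec}_\gamma(t_i)))_i$, where $\theta$ is any map from records to bits.

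**The model.** An atom $P(\bar t)$ over $\mathsf{adom}(U)$ is *good* if it has a *template*: an atom $P(\bar s)\in U$ such that

1. $\lambda(s_i)=\lambda(t_i)$ for all $i$, and
2. for every $\gamma$, every $\gamma$-pattern of $\bar t$ is $\gamma$-admissible for $P(\bar s)$.

Let $G$ be the set of good atoms.

Each atom of $U$ is its own template. Indeed, its nulls lie in a bag. If no null of this bag has colour $\gamma$, they all have the same $\gamma$-record. Otherwise exactly one null $z$ of the bag has colour $\gamma$, and all the others have the same $\gamma$-record. Priming according to a $\gamma$-pattern then gives an atom of $U\cup U'\subseteq W_z$. Thus $U\subseteq G$.

**Lemma 10.** *Let $g$ be a match in $G$ of a set $\Phi$ of atoms with at most $p$ variables. There is a match $\tilde g$ of $\Phi$ in $U$ such that:*

- *$\tilde g(x)$ and $g(x)$ have the same $(h+4)$-view, for every variable $x$;*
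- *for every $P(\bar x)\in\Phi$ and every $\gamma$, each $\gamma$-pattern of $g(\bar x)$ is $\gamma$-admissible for $P(\tilde g(\bar x))$.*

*Proof.* Keep $g$ on the variables sent to constants. A good atom without nulls is its own template. In each component, choose a variable $x_0$ and put $t_0=g(x_0)$.

We claim that if $x$ is $j$ links away from $x_0$, then some null within distance $2j$ of $t_0$ has the same $(k-2j)$-view as $g(x)$. We call it $\tilde g(x)$. It is the only term of its colour within distance $2p$ of $t_0$.

The claim is trivial for $j=0$. Suppose it holds for $x$, where $j\le p-1$. Take an atom $P(\bar x)\in\Phi$ containing $x$, and a template $P(\bar s)$ of its image. The term of $\bar s$ corresponding to $x$ has the same $(k-2j)$-view as $\tilde g(x)$. The isomorphism between these views carries $P(\bar s)$ to an atom of $U$ with the same admissible vectors. The nulls of this atom are within distance $2j+2$ of $t_0$, and have the same $(k-2j-2)$-views as the corresponding terms of $g(\bar x)$.

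This proves the claim for the neighbours of $x$. By uniqueness of colours, it also shows that the atom obtained is $P(\tilde g(\bar x))$. Finally, $k-2p=h+4$. ∎

**Lemma 11.** *$G$ is a model of $\mathcal D$ and $\mathcal R$, and $G\not\models q$.*

*Proof.* We have $\mathcal D\subseteq U\subseteq G$. By Lemma 10, a match of $q$ in $G$ would give one in $U$.

Let $g$ be a match in $G$ of a generating rule $\rho$. Then $\rho$ is applied at $\tilde g(y_\rho)$ in $U$. Views record this fact, so $\rho$ is also applied at $g(y_\rho)$. The witnesses in $U$ serve for $G$.

Now let $g$ be a match in $G$ of a Datalog rule with a head atom $P(\bar x)$, and put $\bar t=g(\bar x)$. We have $P(\tilde g(\bar x))\in U$. Applying Lemma 9 to the bits $b(x)=\theta(\mathsf{rec}_\gamma(g(x)))$ shows that all $\gamma$-patterns of $\bar t$ are $\gamma$-admissible for this atom. If $\bar t$ has no null, we are done.

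Otherwise, say $t_1$ is a null. The isomorphism between the $(h+4)$-views of $\tilde g(x_1)$ and $t_1$ carries $P(\tilde g(\bar x))$ to an atom $P(\bar s)\in U$. Here $s_1=t_1$, each $s_i$ has the same $(h+2)$-view as $t_i$, and condition 2 for templates holds. It remains to prove that $\lambda(s_i)=\lambda(t_i)$ when $t_i$ is a null.

- *Case $|t_1|\le h+1$.* Then $|s_i|\le h+2$, so $s_i$ has a colour of its own and $s_i=t_i$.
- *Case $|t_1|>h+1$.* Let $z$ be the ancestor of $t_1$ at distance $h+1$, and let $\gamma$ be its colour. No term of colour $\gamma$ is within distance $h$ of $t_1$. By $(*)$, all $\gamma$-patterns of $\bar t$ are therefore constant on the nulls. Hence
  $$\mathsf{rec}_\gamma(t_i)=\mathsf{rec}_\gamma(t_1)=\mathsf{tab}(z).$$
  As $s_i$ shares a bag with $t_1$, it has $z$ as an ancestor within distance $h+2$. So $\lambda(s_i)\in\mathsf{tab}(z)$. Having the same $(h+2)$-view, $t_i$ also has an ancestor of colour $\gamma$ within distance $h+2$, necessarily its deepest one. So $\lambda(t_i)\in\mathsf{rec}_\gamma(t_i)=\mathsf{tab}(z)$. The two views have centres of the same colour and belong to one table, so they are equal. ∎

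**Proposition 12.** *A narrow gbts ruleset without a zipper is fc.*

*Proof.* Call two terms equivalent if they have the same $k$-view and the same $\gamma$-record for every $\gamma$. There are finitely many classes, and each constant is alone in its class. Whether an atom is good depends only on its predicate and the classes of its terms. So choosing a representative of each class retracts $G$ onto a finite subinstance. A retract of a model is a model, and it falsifies $q$ because $G$ does. ∎

## 5 Why Zippers Are Periodic

In this section and the next, $U$ is the Skolem chase of $\mathcal D^*$.

A match remains a match if all variables outside one component are redirected to $\varepsilon$. By (B2), we may thus assume that Datalog matches are *local*: all their nulls lie in the component of the atom being produced, and so within distance $d$ of each other. The same applies to a generating rule $\rho$ and the component of $y_\rho$.

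For a null $a$, let $U^a$ consist of the atoms of $U$ over $\{\varepsilon\}\cup aF^*$. For $z\succeq a$, define

$$Y(a,z)=\mathsf{cl}\big(U^a\cup(U^a)'\big)\subseteq W_z.$$

A *shape* $\tau$ is an atom whose arguments have the form $\varepsilon$, $\bullet s$ or $(\bullet s)'$, where $s\in F^*$ has length at most $d+1$. We obtain $\tau[a]$ by substituting $a$ for $\bullet$. There are finitely many shapes. Let $K_\tau=\{a\mid\tau[a]\in U\}$. Let $L_\tau$ be the set of words $a\#w$ such that $a$ and $aw$ are nulls of $U$, $|w|>d+1$, and $\tau[a]$ is a mixed atom of $Y(a,aw)$. Put $L=\bigcup_\tau L_\tau$.

**Lemma 13.** *The languages $K_\tau$ and $L_\tau$ are regular, and automata for them can be computed from $\mathcal R$.*

*Proof sketch.* By (B1), the instances $U$ and $Y(a,z)$ are MSO-definable least fixed points over the tree $F^*$. Details are in Appendix A.1.

**Lemma 14.** *If $\mathcal R$ has a zipper, then for every $n$ some null has $n$ different factorisations $aw$ with $|a|\ge2$ and $a\#w\in L$.*

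*Proof.* Take a large $h$, and a mixed atom of some $W_z$ with a null at distance more than $h$ from $z$. By (M2), a primed null of this atom lies at most two levels below some $x\preceq z$. Then $|z|-|x|>h-4$. So at least $h-d-6$ ancestors $a$ of $z$ satisfy

$$|x|+2\le|a|<|z|-d-1.$$

We show that each of them gives a word of $L$.

Fix a local derivation of the mixed atom from $U\cup U'$. Let $\alpha$ be the first mixed atom in it with a null of depth at most $|a|+d$. Every earlier mixed atom has a primed null of depth greater than $|a|+d$, and by (M2) this null is a descendant of $a$. The null $z$ is also a descendant of $a$ of depth greater than $|a|+d$.

By (M1), each match producing $\alpha$ or an earlier mixed atom stays within distance $d$ of one of these nulls. It therefore uses only nulls of $aF^*$ and their copies. By induction, $\alpha\in Y(a,z)$. The nulls of $\alpha$ have depth at most $|a|+d+1$, so $\alpha=\tau[a]$ for some shape $\tau$. ∎

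**Proposition 15.** *It is decidable whether a given narrow gbts ruleset has a zipper.*

*Proof.* By Lemma 14, a zipper gives words $a\#w\in L$ with $w$ arbitrarily long. Conversely, such a word gives a mixed atom of $W_{aw}$ at distance at least $|w|-d-1$ from $aw$. By Lemma 13, we can test whether $|w|$ is unbounded on $L$. ∎

**Lemma 16.** *If $\mathcal R$ has a zipper, there are words $u,v,w$, with $|u|\ge2$ and $|v|\ge d+3$, and an atom $\alpha$ such that, for $J=U^u$ and $z_n=uv^nw$:*

- **(P1)** *the map $\sigma$ that fixes $\varepsilon$ and sends $us$ to $uvs$ is an isomorphism from $J$ onto $U^{uv}\subseteq J$;*
- **(P2)** *for every $n$, the word $z_n$ is a null of $U$, and $\alpha$ is a mixed atom of $Y_n=Y(u,z_n)$. The nulls of $\alpha$ have depth at most $|u|+d+1<|z_0|$.*

*Proof.* Let $\eta$ be a morphism to a finite monoid that recognises all $K_\tau$ and $L_\tau$. By Lemma 14 and the pigeonhole principle, some null factorises as $uvw$ with $|u|\ge2$, $v$ non-empty, $u\#vw\in L_\tau$ for some $\tau$, and

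$$\eta(u)=\eta(uv),\qquad \eta(vw)=\eta(w).$$

Then $u\#v^nw\in L_\tau$ for all $n\ge0$, which is (P2) for $\alpha=\tau[u]$.

By (B1), each atom of $U^a$ that contains a null has the form $\tau_1[as]$ for a shape $\tau_1$ and a word $s$. Since $\eta(us)=\eta(uvs)$, we have $\tau_1[us]\in U$ if and only if $\tau_1[uvs]\in U$. This gives (P1). Finally, replace $v$ by a sufficiently high power. ∎

Note that $\sigma(z_n)=z_{n+1}$. Extended to primed nulls, $\sigma$ embeds $Y_n$ into $Y_{n+1}$ and keeps mixed atoms mixed.

*Proof of Theorem 4.* By Proposition 12, $\mathcal R$ has a zipper, so Lemma 16 applies. For each $n$, choose a finite $\mathcal A_n\subseteq J$ containing $\varepsilon$ and $z_n$ among its terms, such that $\alpha\in\mathsf{cl}(\mathcal A_n\cup\mathcal A_n')$. Here the two copies are glued at $z_n$. Put $\mathcal B_n=\mathcal A_n'$. In both sets, rename $z_n$ to one fixed symbol $z$, and read all terms as constants. Then $\mathcal A_i$ and $\mathcal B_j$ share exactly $\varepsilon$ and $z$, and they entail $\alpha$ if $i=j$.

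Let $i\neq j$ and $m=\max(i,j)$. Map $\mathcal A_i$ into $U$ by $\sigma^{m-i}$. Map $\mathcal B_j$ into $U$ by erasing primes and applying $\sigma^{m-j}$. Both maps send $z$ to $z_m$. Rules contain no constants, so if $\alpha$ were entailed, its image would belong to $U$. But this image has two nulls whose depths differ by at least $|v|-d-1\ge2$, contradicting (B1).

For the last claim, suppose that an MSO formula of quantifier rank $r$ defines the entailed facts with the predicate of $\alpha$. Name $\varepsilon$, $z$ and the arguments of $\alpha$. There are finitely many MSO types of rank $r$. The type of a union of two structures that share only named elements is determined by their types (the Feferman–Vaught theorem for MSO; see Makowsky 2004). Choose $i\ne j$ such that $\mathcal A_i$ and $\mathcal A_j$ have the same type. The formula cannot distinguish $\mathcal A_i\cup\mathcal B_j$ from $\mathcal A_j\cup\mathcal B_j$, a contradiction. ∎

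## 6 Why Zippers Break Finite Controllability

Assume now that $\mathcal R$ is pieceful and has a zipper, and keep the notation of Lemma 16. Since $|u|\ge2$, no atom of $J$ or $Y_n$ contains both $\varepsilon$ and a null.

We will build a query describing a half-closed zipper, one of whose strands continues upwards. Every finite model will contain this configuration. The chase will not, because closing the zipper there would join two distant terms.

**Lemma 17.** *For every null $a$, the instance $U^a$ is a model of $\mathcal R$. Let $H\ge|a|+d$, and let $U^a_{\le H}$ consist of its atoms whose terms have depth at most $H$. Every homomorphism from $U^a_{\le H}$ to a model of $\mathcal R$ extends to $U^a$.*

*Proof sketch.* Below depth $H$, local matches do not leave $U^a$, so the derivation of $U$ can be replayed in the model. Details are in Appendix A.2.

**The half-closed zipper.** Let $\Delta(i,n)$ be the set of mixed atoms of $Y_n$ whose nulls are all within distance $d+4$ of $uv^i$. The sizes of these sets are bounded by a constant $C$, and $\sigma$ embeds $\Delta(i,n)$ into $\Delta(i+1,n+1)$. So for every $\ell$, one of the embeddings in the chain

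$$\Delta(0,\ell),\ \Delta(1,\ell+1),\ \dots,\ \Delta(C+1,\ell+C+1)$$

is onto. For a fixed $i$, the set $\Delta(i,n)$ takes finitely many values. Hence there are $i$ and $\Delta$ such that infinitely many $n\ge i$ satisfy

$$\Delta(i,n)=\Delta,\qquad\Delta(i+1,n+1)=\sigma(\Delta),\qquad |z_n|>|uv^i|+d+4.$$

We call these $n$ *stable*. Let $J^\circ$ be the copy of $J\setminus\mathcal D^*$ in which *all* nulls are primed.

**Lemma 18.** *There is a finite $Q\subseteq J^\circ$ such that $\alpha\in\mathsf{cl}(J\cup Q\cup\sigma(\Delta))$.*

*Proof.* Fix a stable $n$ and put $m=|uv^{i+1}|$. We show, by induction on local derivations, that every mixed atom of $Y_{n+1}$ with a null of depth at most $m$ belongs to $\mathsf{cl}(J\cup J^\circ\cup\sigma(\Delta))$.

A match producing such an atom uses only nulls of depth at most $m+d$, so it avoids $z_{n+1}$. Its unmixed premises therefore lie in $J\cup J^\circ$. Mixed premises with a null of depth at most $m$ are covered by the induction hypothesis.

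Any other mixed premise has all its nulls at depths in $(m,m+d]$. By (M2), one of them lies at most two levels below some $x\preceq z_{n+1}$, and $m-1\le|x|\le m+d$. So $x$ is within distance $d$ of $uv^{i+1}$, and all nulls of the premise are within distance $d+4$ of $uv^{i+1}$. The premise thus belongs to $\Delta(i+1,n+1)=\sigma(\Delta)$.

By (P2), this applies to $\alpha$, and its derivation uses finitely many atoms of $J^\circ$. ∎

**The database and the query.** Let $S$ be the set of unprimed nulls of $\sigma(\Delta)$. They are terms of $U^{uv}$. Take fresh unary predicates $\mathsf A_t$ for $t\in S$, and let $A=\{\mathsf A_t(t)\mid t\in S\}$. Choose $H\ge|uv|+d$ at least as large as the depths of all terms in $S$. Define

$$\mathcal D_0=U^{uv}_{\le H}\cup A,\qquad q_0=Q\cup\sigma(\Delta)\cup A.$$

The terms of $\mathcal D_0$ are read as constants, and those of $q_0$ as existentially quantified variables.

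**Proposition 19.** *$\mathcal D_0,\mathcal R\not\models q_0$, but $q_0$ holds in every finite model of $\mathcal D_0$ and $\mathcal R$.*

*Proof.* By Lemma 17, $U^{uv}\cup A$ is a model of $\mathcal D_0$ and $\mathcal R$. Suppose that $q_0$ has a match $g$ in it. The atoms of $A$ force $g$ to fix $S$. So $g$ and the identity on $J$ together map $J\cup Q\cup\sigma(\Delta)$ into $U$. By Lemma 18, the image of $\alpha$ lies in $U$.

This image contains a null of depth between $2$ and $|u|+d+1$, coming from an unprimed null of $\alpha$. It also contains a term $g(t')$, which is either $\varepsilon$ or a null of depth at least $|uv|\ge|u|+d+3$. Both cases contradict (B1). Hence $q_0$ is not entailed.

Now let $M$ be a finite model. By Lemma 17, there is a homomorphism $e:U^{uv}\to M$ that fixes the terms of $\mathcal D_0$. As $M$ is finite, there are stable numbers $n$ and $n+\ell$, with $\ell\ge1$, such that $e(z_{n+1})=e(z_{n+\ell+1})$. The two maps

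$$t\mapsto e(\sigma(t)),\qquad t'\mapsto e(\sigma^{\ell+1}(t))$$

agree on $\varepsilon$ and $z_n$. Since $M$ satisfies the Datalog rules, they form a homomorphism $Y_n\to M$.

Define $g(t)=t$ for $t\in S$, and $g(t')=e(\sigma^\ell(t))$ for primed nulls. We check the three parts of $q_0$:

- $g(\sigma(\Delta))$ is the image of $\Delta\subseteq Y_n$ under the homomorphism above, so it lies in $M$;
- $g(Q)\subseteq M$, because $\sigma^\ell$ maps $J$ into $U^{uv}$;
- $g(A)=A\subseteq M$.

Hence $M\models q_0$. ∎

*Proof of Theorem 3.* Pieceful rulesets are gbts. Propositions 12 and 19 give the equivalence, and Proposition 15 gives the algorithm. ∎

## 7 Conclusion

Among narrow pieceful rulesets, finite controllability has a single obstacle, and it can be detected effectively. The obstacle is more specific than long-distance propagation. The ruleset $\mathcal R_2$ propagates information arbitrarily far and is fc. What matters is whether *one* identification in the chase can have arbitrarily distant consequences.

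Three questions remain. First, our proofs use narrowness throughout, and we do not know whether fc is decidable for all pieceful rulesets. Second, for narrow gbts rulesets we have shown only that the absence of a zipper is sufficient, since Proposition 19 uses piecefulness to keep deep nulls apart from constants. Third, our algorithm goes through MSO on trees, and we have not determined the complexity of the problem.

## AI Use Disclaimer

This paper, including its proofs, was written by a language model.

## References

- Amarilli, A., and Benedikt, M. 2020. Finite open-world query answering with number restrictions. *ACM TOCL*.
- Baget, J.-F.; Leclère, M.; Mugnier, M.-L.; and Salvat, E. 2011a. On rules with existential variables: Walking the decidability line. *Artif. Intell.*
- Baget, J.-F.; Mugnier, M.-L.; Rudolph, S.; and Thomazo, M. 2011b. Walking the complexity lines for generalized guarded existential rules. *IJCAI*.
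- Bárány, V.; Gottlob, G.; and Otto, M. 2014. Querying the guarded fragment. *LMCS*.
- Bárány, V.; ten Cate, B.; and Segoufin, L. 2015. Guarded negation. *J. ACM*.
- Buron, M.; Mugnier, M.-L.; and Thomazo, M. 2021. Parallelisable existential rules: A story of pieces. *KR*.
- Cosmadakis, S.; Kanellakis, P.; and Vardi, M. 1990. Polynomial-time implication problems for unary inclusion dependencies. *J. ACM*.
- Gogacz, T., and Marcinkowski, J. 2013. On the BDD/FC conjecture. *PODS*.
- Gogacz, T., and Marcinkowski, J. 2017. Converging to the chase – a tool for finite controllability. *JCSS*.
- Hodkinson, I., and Otto, M. 2003. Finite conformal hypergraph covers and Gaifman cliques in finite structures. *Bull. Symb. Logic*.
- Ibáñez-García, Y.; Lutz, C.; and Schneider, T. 2014. Finite model reasoning in Horn description logics. *KR*.
- Larroque, L., and Manière, Q. 2026. Will my favorite chases terminate if evaluating conjunctive queries does? One does not simply decide this. arXiv:2605.12349.
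- Läuchli, H., and Savioz, C. 1987. Monadic second order definable relations on the binary tree. *J. Symb. Logic*.
- Makowsky, J. A. 2004. Algorithmic uses of the Feferman–Vaught theorem. *Ann. Pure Appl. Logic*.
- Marnette, B. 2009. Generalized schema-mappings: From termination to tractability. *PODS*.
- Ostropolski-Nalewaja, P., and Thomazo, M. 2026. Bounded treewidth rulesets are not finitely controllable. arXiv:2611.27461.
- Rabin, M. O. 1969. Decidability of second-order theories and automata on infinite trees. *Trans. AMS*.
- Rosati, R. 2011. On the finite controllability of conjunctive query answering in databases under open-world assumption. *JCSS*.

## A Full Proofs

### A.1 The Proof of Lemma 13

We use a standard consequence of Rabin's theorem (Rabin 1969; see also Läuchli and Savioz 1987). For every MSO formula $\psi(x,y)$ over the tree $F^*$ with its successor functions, the language $\{a\#w\mid\psi(a,aw)\}$ is effectively regular.

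Call an instance *coded* if each of its atoms has the form $\tau[t]$. It is described by finitely many subsets of $F^*$, one for each shape. Membership of an atom in the instance is first-order expressible from these sets. So is the statement that the instance contains $\mathcal D^*$ and is closed under the rules, with $tf$ as the witness for $f$ at $t$.

By (B1), $U$ is coded, so it is the least coded instance with these properties. An atom thus belongs to $U$ if and only if it belongs to every such instance. This is an MSO condition, and it defines $K_\tau$.

The instance $Y(a,z)$ is also coded, because erasing primes maps it into $U$. It is the least coded instance that contains $U^a\cup(U^a)'$ and is closed under the Datalog rules. To express closure, let each rule variable range over pairs of a word and a bit, ignoring the bit at $\varepsilon$ and at $z$. This gives an MSO formula with free variables $a$ and $z$ that defines $L_\tau$. ∎

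### A.2 The Proof of Lemma 17

Being an induced subinstance of $U$, the instance $U^a$ satisfies the Datalog rules. A generating rule matched at a null $t\in aF^*$ has its witnesses among the children of $t$. At $\varepsilon$, the term $\varepsilon$ itself is a witness. So $U^a$ is a model of $\mathcal R$.

Let $e$ map $U^a_{\le H}$ to a model $M$. It is defined on all terms of $U^a$ of depth at most $H$. Indeed, each such null other than $a$ occurs in an atom of the head that created it, and any atom of $U^a$ containing $a$ has depth at most $|a|+1$.

We extend $e$ along the derivation of $U$, keeping it a homomorphism on the atoms of $U^a$ produced so far. Only steps that produce an atom of $U^a$ with a null of depth greater than $H$ need attention. Such a step has a local match within distance $d$ of a descendant of $a$ of depth at least $H\ge|a|+d$. Its premises therefore lie in $U^a$, and $e$ already maps them into $M$.

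If the rule is Datalog, the image of the new atom is in $M$. If it is generating, its new nulls have depth greater than $H$, so $e$ is not yet defined on them. We send them to witnesses provided by $M$. ∎
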